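# Almost Global Convergence of Safety Filters by Small-Volume Repair of the Nominal Controller in Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a globally stabilizing nominal controller can be chosen so that a given control barrier function-based safety filter drives almost every safe state to the origin. We consider smooth, strongly accessible control-affine systems with a regular equilibrium set, and a strict barrier function whose safe set has arbitrary shape. We start from any smooth stabilizing controller whose filtered system is ultimately bounded and has hyperbolic undesirable equilibria. Suppose the dimension is $n\ge4$ and the input rank is at least three. Then this controller can be repaired on a set of arbitrarily small volume, and remain globally stabilizing, if and only if a dense set of states can be steered toward the origin under the barrier constraint. For input rank two the same holds under an eigenvector condition. For one input and a connected equilibrium set, the only further obstruction is a stable undesirable equilibrium. In these last two cases the repaired controller is continuous, and smooth outside a null set. The obstruction never arises for controllable single-input linear systems with an ellipsoidal obstacle. Two auxiliary controller states remove it in general, for every $n\ge2$.

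## I. Introduction

A safety filter replaces the input of a nominal controller by the closest input that satisfies a control barrier function (CBF) inequality [2]. Its appeal is a division of labor: the nominal controller is responsible for stability and the filter for safety. However, the filtered system may stall or oscillate forever even though the nominal system is globally asymptotically stable. We ask whether these failures are inherent to the architecture or can be removed by adjusting the nominal controller.

*Literature Review.* Undesirable equilibria of CBF-based controllers were studied in [3], [4]. Around bounded obstacles, topology limits continuous feedback to almost global convergence, which navigation functions achieve under full actuation [5]. Chen, Mestres, Dall'Anese and Cortés [1] analyzed filtered linear planar systems with an elliptical obstacle. With one input they found a single saddle, independent of the nominal gain. With two inputs they found that a suitable gain leaves only a saddle.

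Later work exhibited limit cycles and unbounded trajectories [6], and showed that changing the CBF does not remove undesirable equilibria [7]. Global results are available for linear systems with an affine constraint [8], [9]. The closest design result is [10]. It tunes a linear nominal controller while keeping it stabilizing, but does not guarantee convergence of the filtered system.

Two ideas are borrowed here. Almost global convergence is certified by a density, following Rantzer [11], and the density is a superposition of occupation measures, in the spirit of [12], [13]. The perturbation of controlled trajectories into general position goes back to Sontag [14] and Coron [15].

*Statement of Contributions.* The filter is fixed throughout, and the results hold under Assumptions 1–3 below.

*(i)* For nonlinear systems with $n\ge4$, open-loop steerability is necessary and sufficient for a small-volume repair, provided each stable undesirable equilibrium passes a rank test (Section III). The test always holds for input rank at least three. With two auxiliary controller states, the test is unnecessary and $n\ge2$ suffices.

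*(ii)* For one input and a connected equilibrium set, the undesirable equilibria do not depend on the stabilizing controller. For $n\ge4$ this gives an exact criterion for repair. We also extend the unique-saddle theorem of [1] to every dimension (Section IV).

The main difficulty is that one feedback must stabilize the unfiltered plant globally and the filtered plant almost globally. We drain all attractors of the filtered system, other than the origin, through finitely many thin channels. The channels are placed so that the unfiltered system keeps a Lyapunov function.

## II. Preliminaries and Problem Statement

*Notation.* Smooth means $C^\infty$, and null means of Lebesgue measure zero. The flow of a vector field $X$ is $\Phi^X_t$, and $L_XV=\nabla V^\top X$. A *Lyapunov function* for $X$ is a continuous, proper, positive definite function $V$ that is smooth and satisfies $L_XV<0$ on $\mathbb R^n\setminus\{0\}$. A *cutoff* is a smooth compactly supported function with values in $[0,1]$.

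### A. Control barrier functions and safety filters

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
with safe set $\mathcal C=\{h\ge0\}$, an extended class $\mathcal K_\infty$ function $\alpha$, and a positive definite weight $G(x)$. All of $f,g,h,\alpha,G$ are smooth. Put
$$\sigma(x,u)=\nabla h(x)^\top(f(x)+g(x)u)+\alpha(h(x)),\qquad \ell=g^\top\nabla h .$$

**Assumption 1** (Strict CBF). $h(0)>0$, and $\sigma(x,0)>0$ at every $x\in\mathcal C$ with $\ell(x)=0$. □

The $G$-projection of $u$ onto $\{\sigma(x,\cdot)\ge0\}$ is
$$\Pi(x,u)=u+\max\{0,-\sigma(x,u)\}\,\nu(x),\qquad \nu=\frac{G^{-1}\ell}{\ell^\top G^{-1}\ell},$$
where the last term is zero if $\sigma\ge0$. This map is locally Lipschitz near $\mathcal C\times\mathbb R^m$. A controller $k$ defines the nominal and filtered vector fields
$$X_k=f+gk,\qquad F_k=f+g\,\Pi(\cdot,k).$$

We call $k$ *stabilizing* if it is continuous and the origin is globally asymptotically stable for $X_k$ on $\mathbb R^n$. An *undesirable equilibrium* is a zero $e\in\mathcal C\setminus\{0\}$ of $F_k$. For stabilizing $k$ it satisfies $\sigma(e,k(e))<0$, and hence $h(e)=0$.

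**Assumption 2** (Plant). (a) The columns of $g$, together with all iterated Lie brackets of $f$ and these columns, span $\mathbb R^n$ at each point of $\mathcal C$. (b) Zero is a regular value of $(x,u)\mapsto f(x)+g(x)u$. □

Part (a) is strong accessibility. By (b), the *equilibrium set* $\mathcal M=\{(x,u):f(x)+g(x)u=0\}$ is an $m$-dimensional manifold. Both parts hold for controllable linear systems and for feedback linearizable systems.

**Assumption 3** (Initial controller). A smooth stabilizing $k_0$ is given such that:

(a) some smooth proper $U\ge0$ satisfies $L_{F_{k_0}}U<0$ on $\mathcal C$ outside a compact set;

(b) at every undesirable equilibrium $e$, the Jacobian $J_e$ of $F_{k_0}$ is hyperbolic. □

Part (a) expresses ultimate boundedness. It holds if $\mathcal C$ is compact or if the filter is inactive far from the origin. The two parts imply that there are finitely many undesirable equilibria. Nothing is assumed about periodic orbits or other invariant sets.

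### B. Problem Statement

**Definition 1** (Effective controller). A stabilizing $k$ is *effective* if the solutions of $\dot x=F_k(x)$ from $\mathcal C$ are unique in forward time, are bounded, remain in $\mathcal C$, and converge to the origin for almost every initial condition. □

**Problem 1.** Determine when an effective controller exists, and how close it can be to $k_0$ in the distance
$$d(k,k_0)=\operatorname{vol}\{k\ne k_0\}+\int_{\mathbb R^n}\|k-k_0\|\,dx .$$

The following condition is clearly necessary.

**Definition 2** (Safe steerability). System (1) is *safely steerable* if every state in a dense subset of $\mathcal C$ can be steered into any neighborhood of the origin by a piecewise continuous input with $\sigma(x(t),u(t))\ge0$ throughout. □

For instance, it holds if $g$ has rank $n$ and $\mathcal C$ is connected, because one can move slowly along any path in the interior of $\mathcal C$.

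## III. Repair of Nominal Controllers

At an undesirable equilibrium $e$, the filter leaves unchanged the input directions tangent to the boundary,
$$\mathcal B_e=\operatorname{im}g(e)\cap\nabla h(e)^\perp .$$
We call $e$ **movable** if $\dim(\mathcal B_e+J_e\mathcal B_e)\ge2$. Since $\dim\mathcal B_e=\operatorname{rank}g(e)-1$, this always holds for rank at least three and never for rank one. For rank two it fails only if the line $\mathcal B_e$ is spanned by an eigenvector of $J_e$.

**Theorem 1** (Small-volume repair). *Let $n\ge4$ and let Assumptions 1–3 hold. Suppose every asymptotically stable undesirable equilibrium of $F_{k_0}$ is movable. The following are equivalent:*

*(i) system (1) is safely steerable;*

*(ii) an effective controller exists;*

*(iii) for every $\varepsilon>0$ there is an effective $k$, equal to $k_0$ near the origin, with $d(k,k_0)<\varepsilon$.*

*The controller in (iii) can be taken smooth outside a closed null set. It can be taken smooth on $\mathbb R^n$ if every undesirable equilibrium $e$ is movable or has $\operatorname{tr}J_e>0$.* □

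All proofs are in the Appendix. Under these hypotheses, limit cycles, chaotic attractors and nonconvex obstacles are not obstructions. No compatibility between $h$ and a control Lyapunov function is required.

The theorem is an existence result and gives no convergence rate. The distance $d$ cannot be replaced by the uniform norm, because a hyperbolic sink has a trapping neighborhood that survives uniformly small changes.

**Corollary 1** (Three inputs). *Let $n\ge4$, let Assumptions 1–3 hold, and let $\operatorname{rank}g\ge3$ on $\partial\mathcal C$. Smooth effective controllers arbitrarily $d$-close to $k_0$ exist if and only if (1) is safely steerable.* □

**Corollary 2** (Two controller states). *Let $n\ge2$ and $m\ge1$, and let Assumptions 1–3 hold. System (1) is safely steerable if and only if there is a smooth dynamic controller*
$$u=k(x,z),\qquad \dot z=l(x,z),\qquad z\in\mathbb R^2,$$
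*with two properties. Without the filter, it globally asymptotically stabilizes $(x,z)=0$. With $u$ replaced by $\Pi(x,u)$, almost every solution from $\mathcal C\times\mathbb R^2$ converges to zero.* □

We do not settle static repair for $n\le3$, or for a stable equilibrium of input rank two that is not movable.

## IV. Single-Input Systems with Safety Filters

### A. Nonlinear systems

With one input no equilibrium is movable. The next result shows that the hypothesis of Theorem 1 is then necessary when $\mathcal M$ is connected, as it is for globally feedback linearizable systems.

**Theorem 2** (Exact criterion for one input). *Let $m=1$, let Assumptions 1 and 2 hold, and let $\mathcal M$ be connected.*

*(i) The undesirable equilibria, and the filtered vector field near them, are the same for all stabilizing controllers.*

*(ii) If also $n\ge4$ and Assumption 3 holds, an effective controller exists if and only if (1) is safely steerable and no undesirable equilibrium is asymptotically stable. In that case there are effective controllers arbitrarily $d$-close to $k_0$.* □

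### B. LTI systems with an ellipsoidal obstacle

**Theorem 3** (Unique saddle and repair). *Let $\dot x=Ax+bu$ be controllable, with $m=1$ and $n\ge2$. Let $h(x)=(x-x_c)^\top P(x-x_c)-1$, with $P\succ0$, satisfy Assumption 1, and let $\alpha'(0)>0$.*

*(i) All stabilizing controllers have the same unique undesirable equilibrium. Its Jacobian has the eigenvalue $-\alpha'(0)$ and $n-1$ eigenvalues with positive real part. The latter do not depend on $\alpha$; denote their sum by $\tau$.*

*(ii) Let $n\ge4$ and let $A-bK$ be Hurwitz. There is $a^*$, independent of $\alpha$, such that if $\liminf_{s\to\infty}\alpha(s)/s>a^*$, there are effective controllers arbitrarily $d$-close to $-Kx$. They can be taken smooth if also $\alpha'(0)<\tau$.* □

Part (i) extends [1, Propositions 4 and 5] to every dimension and to nonlinear nominal controllers.

## V. An Example

The absence of stable undesirable equilibria does not by itself make a controller effective. Consider $\dot x=u$ in the plane with $G=I$, any linear $\alpha$, and
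$$h=\|x-x_c\|^2-1,\quad x_c=(2,0),\quad k_0=x^\perp-\delta x,\quad \delta=0.01,$$
where $x^\perp=(-x_2,x_1)$. The filter adds $\mu(x)(x-x_c)$ with $\mu\ge0$. At an undesirable equilibrium, $1+(\mu-\delta)^2=4(1+\delta^2)$. This equation has one positive root, and the resulting equilibrium is a saddle with tangential eigenvalue $\mu-\delta>0$.

In polar coordinates, close the spiral $r=2.9e^{-\delta\theta}$, $0\le\theta\le2\pi$, by a radial segment. This segment lies inside the obstacle. Near the spiral,
$$\tfrac{d}{dt}(\log r+\delta\theta)=\mu\,\frac{(x+\delta x^\perp)^\top(x-x_c)}{r^2}\ge\mu\Big(1-\frac{2\sqrt{1+\delta^2}}{r}\Big)\ge0 .$$
So no safe trajectory starting outside this closed curve approaches the origin. In particular, [1, Theorem 1] needs an additional hypothesis, and it is not used here. If $\alpha$ has slope greater than $2\delta$, Corollary 2 applies to this example.

## Appendix

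### A. Auxiliary results

We use Krener's theorem [16] in the following form. If a family of smooth vector fields on $\mathbb R^p$ satisfies the Lie algebra rank condition at a point, then some composition of $p$ of their flows from that point has rank $p$ with respect to the durations, at arbitrarily small positive durations.

By Assumption 2(a), this applies at every $x\in\mathcal C$ to the fields $f+gc$, with $c$ in any ball of $\mathbb R^m$. It also applies to their negatives, and to the fields $(f+gc,1)$ on $\mathbb R^{n+1}$. The following statements therefore hold within any neighborhood of $x$, using finitely many constant inputs from the ball.

- **(K1)** Every point of some neighborhood of $x$ can be steered to every point of some nonempty open set. This uses the implicit function theorem.
- **(K2)** Every point of some nonempty open set can be steered to $x$.
- **(K3)** Some arbitrarily short trajectory from $x$ has a controllable linearization. Indeed, at fixed total time, the derivatives of the endpoint with respect to the switching times span $\mathbb R^n$, and they lie in the reachable space of the linearization.

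We say that a set has *dimension at most $p$* if it is covered by countably many $C^1$ images of $[0,1]^p$.

**Lemma 1** (General position). *Fix $x_0\in\mathcal C$. Let $\mathcal U$ be an open subset of $C([0,T],\mathbb R^m)$ whose trajectories from $x_0$ exist on $[0,T]$ and satisfy $\sigma>0$. Let $S\subset(\mathbb R^{n+m})^N$ have dimension $p<N(n+m-1)$. For a residual set of $u\in\mathcal U$, there are no times $0<t_1<\dots<t_N\le T$ with $(x(t_j),u(t_j))_{j=1}^N\in S$.*

For a condition on the states alone, the required bound is that the subset of $(\mathbb R^n)^N$ has dimension less than $N(n-1)$.

*Proof.* By countability, we may assume that $S=\chi([0,1]^p)$ and that $t_j\in I_j$, for fixed disjoint compact intervals $I_1<\dots<I_N$ in $(0,T]$. The good inputs form an open set, so it remains to show that they are dense.

Given $u$, choose a short interval in the gap preceding each $I_j$. Proceeding in time order, insert there an input from (K3) with values close to those of $u$. Then mollify. The result is smooth, is uniformly close to $u$, and has a controllable linearization on each gap.

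Let $E$ be a finite-dimensional space of smooth variations that contains, for each $j$:

- $n$ variations supported in the $j$th gap, with independent effects on the state;
- $m$ variations equal to the coordinate vectors on $I_j$ and to zero on the other intervals $I_i$.

The derivative of $(x(t_j),u(t_j))_j$ with respect to $v\in E$ is block triangular and onto, for all $t\in\prod I_j$ and all small $v$. Hence the solutions $(v,t,y)$ of $(x(t_j),u(t_j))_j=\chi(y)$ lie in a $C^1$ manifold of dimension
$$\dim E+N+p-N(n+m)<\dim E .$$
Its projection to $E$ is null. ∎

**Lemma 2** (Gradients along an arc). *Let $c:[0,T]\to\mathbb R^n$ be $C^1$ and injective, and let $\xi:[0,T]\to\mathbb R^n$ be continuous. Then $\xi$ is a uniform limit of maps $\nabla\phi\circ c$ with $\phi$ smooth.*

*Proof.* Fix $\delta>0$. By injectivity, $\dot c\ne0$ on a dense set. Choose a partition $0=t_0<t_1<\cdots$ of $[0,T]$ with $\dot c(t_j)\ne0$ at the interior points, such that $\xi$ oscillates by less than $\delta$ on each interval. Let $a_j$ be affine functions with $\nabla a_j=\xi(t_j)$ and $a_j=a_{j-1}$ at $c(t_j)$.

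Let $\chi$ increase smoothly from $0$ to $1$ on $[-1,1]$, with $|\chi'|\le1$, and be constant elsewhere. For an interior point $t_j$ with unit tangent $v_j$, define near $c(t_j)$
$$\chi_j(y)=\chi\big(v_j^\top(y-c(t_j))/s\big).$$
For small $s$, injectivity lets us extend $\chi_j$ to a neighborhood of the arc, by $0$ along the earlier part and by $1$ along the later part. On the arc, $\nabla\chi_j\ne0$ only where $\|y-c(t_j)\|\le2s$. Thus $\|\nabla\chi_j\|\,|a_j-a_{j-1}|\le2\delta$ there, and
$$\phi=a_0+\sum_j\chi_j\,(a_j-a_{j-1})$$
satisfies $\|\nabla\phi\circ c-\xi\|\le4\delta$. A cutoff extends $\phi$ to $\mathbb R^n$. ∎

**Lemma 3** (Lyapunov functions decreasing along an arc). *Let $X,F$ be smooth vector fields and let $V$ be a Lyapunov function for $X$. Let $\gamma:[0,T]\to\mathbb R^n\setminus\{0\}$ be $C^1$. Assume that $\gamma$ lies on distinct $X$-orbits at distinct times, and that $0\notin\operatorname{co}\{X,F,\dot\gamma\}$ along $\gamma$. Let $S$ be a compact set that misses the origin and the forward $X$-orbits of the points of $\gamma$. Then $X$ has a Lyapunov function $\tilde V$, equal to $V$ near $S$, such that*
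$$\nabla\tilde V^\top F<0\quad\text{and}\quad\nabla\tilde V^\top\dot\gamma<0\qquad\text{along }\gamma .$$

*Proof.* Each nonconstant $X$-orbit crosses each positive level of $V$ exactly once. Let $\pi$ be the projection along orbits onto $H=\{V=1\}$, and let $v=\log V$. Then $(\pi,v)$ are coordinates on $\mathbb R^n\setminus\{0\}$ in which $X$ is a positive multiple of $-\partial_v$. The curve $c=\pi\circ\gamma$ is injective.

At $\gamma(t)$, some covector is negative on $X$, $F$ and $\dot\gamma$. Scale it to agree with $dv$ on $X$. It then has the form $dv+\xi^\top d\pi$. The conditions on $\xi$ are open and convex, so a partition of unity gives a continuous choice $\xi(t)$. By Lemma 2 there is a smooth $\phi$ such that $v+\phi\circ\pi$ has negative derivative in the directions $F$ and $\dot\gamma$ along $\gamma$. After subtracting a constant and cutting off, we may assume that $\phi\le0$ and that its support is as close to $c([0,T])$ as we wish.

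For $\delta>0$, choose a smooth $b$ on $H$ with $v(\gamma)<b(c)<v(\gamma)+\delta$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\delta,\infty)$. Define
$$\log\tilde V=v+\phi(\pi)\,\zeta\big(v-b(\pi)\big).$$
Then $\partial_v\log\tilde V=1+\phi\zeta'\ge1$, and $\tilde V/V$ lies between two positive constants. So $\tilde V$ is a Lyapunov function for $X$. Near $\gamma$ we have $\zeta=1$, which gives the two inequalities. Finally, taking first $\delta$ and then the support of $\phi$ small keeps the modification away from $S$. ∎

**Lemma 4** (Superposition of occupation densities). *Let $F_0,\dots,F_r$ be smooth vector fields and let $B_0$ be open. Let $\mathcal A$ be the open set of points that can be steered into $B_0$ by switching among the $F_j$. There are smooth $\rho_j\ge0$, vanishing outside $\mathcal A$, with $\sum_j\rho_j>0$ on $\mathcal A$, such that $Y=\sum_j\rho_jF_j$ satisfies*
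$$\operatorname{div}Y>0\ \text{ on }\mathcal A\setminus B_0,\qquad \operatorname{div}Y=0\ \text{ outside }\mathcal A .$$

*Proof.* For $x\in\mathcal A$, one switching signal $j(t)$ on $[0,T]$, $T>0$, steers a neighborhood of $x$ into $B_0$. Let $p_0$ be a cutoff supported in that neighborhood with $p_0(x)>0$, and let $p_t$ be its transported density. The functions $\varrho_j=\int_{\{t:\,j(t)=j\}}p_t\,dt$ are smooth and compactly supported in $\mathcal A$, and their sum is positive where $p_0>0$. Integrating the continuity equation gives
$$\operatorname{div}\sum_j\varrho_jF_j=p_0-p_T,\qquad \operatorname{supp}p_T\subset B_0 .$$
Countably many sets $\{p_0>0\}$ cover $\mathcal A$. Sum the corresponding $\varrho_j$ with positive coefficients small enough for convergence in $C^\infty$. ∎

### B. Proof of Theorem 1 and its corollaries

Clearly (iii) implies (ii). Also (ii) implies (i), since a subset of $\mathcal C$ of full measure is dense in $\mathcal C$. Assume (i).

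We call it the *smooth case* when every undesirable equilibrium is movable or has positive trace. In that case let $\mathcal E_1$ be the set of movable equilibria. Otherwise let $\mathcal E_1$ be the set of asymptotically stable undesirable equilibria. In both cases, the points of $\mathcal E_1$ are movable, and every other undesirable equilibrium has an unstable eigenvalue.

**Step 1: Making the filtered field smooth.** Let $V$ be a smooth Lyapunov function for $X_{k_0}$ [17], and let $\eta=\sigma(\cdot,k_0)$. By Assumption 1, there is a smooth function $\delta>0$ such that the closed set $\mathcal C\cap\{\eta\le\delta\}$ misses the origin and $\{\ell=0\}$. Let $\tilde\nu$ be smooth on $\mathbb R^n$ and equal to $\nu$ near this set.

Let $\chi$ be smooth and nondecreasing, with $\chi(s)=0$ for $|s|\le\frac12$ and $\chi(s)=s$ for $|s|\ge1$. Set
$$\eta_1=\delta\,\chi(\eta/\delta),\qquad k_1=k_0+(\eta_1-\eta)\tilde\nu,\qquad u_1=k_1+\max\{0,-\eta_1\}\,\tilde\nu .$$
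These functions are smooth, and $u_1=\Pi(\cdot,k_1)$ on $\mathcal C$.

The controller changes only on $\{0<|\eta|<\delta\}$, and by at most $\delta\|\tilde\nu\|$. After decreasing the function $\delta$, we have $d(k_1,k_0)<\varepsilon/2$, and $V$ and $U$ keep their properties for
$$X=f+gk_1,\qquad F=f+gu_1 .$$
On $\mathcal C$, we have $F=F_{k_0}$ where $\eta\le0$ and $F=X$ elsewhere. So the undesirable equilibria and their Jacobians are unchanged.

For large $c$, the compact set $\Omega_c=\mathcal C\cap\{U\le c\}$ is forward invariant under $F$, and every $F$-trajectory in $\mathcal C$ enters it. Fix one such set $\Omega$. Fix also a small open sublevel set $B\subset\mathcal C$ of $V$ on which $F=X$. All trajectories in $B$ converge to the origin.

**Step 2: A null set that every nonconvergent trajectory meets.** For each $e\in\mathcal E_1$, choose $b_1,b_2\in\mathcal B_e$ such that $J_eb_1$ and $b_2$ are independent. If $\dim\mathcal B_e=1$, take $b_2=b_1$. Otherwise take $b_2$ independent of $b_1$ as well.

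Replace $V$ by $V+\beta P$. Here $P$ is a small polynomial of degree at most $n+1$, and $\beta$ is a cutoff equal to $1$ near $\Omega\setminus B$ and to $0$ near the origin. The result is still a Lyapunov function for $X$.

If $F(x)\ne0$, the map $P\mapsto(L_F^jP(x))_{j=1}^{n+1}$ is onto, as one sees by using powers of $F(x)^\top(\cdot-x)$. The equations $L_F^jV(x)=0$, $1\le j\le n+1$, therefore impose $n+1$ independent conditions on $(x,P)$, and their solution set projects to a null set of polynomials. Since also $L_FV<0$ on $B\setminus\{0\}$, we can arrange that
$$V\text{ is not constant on any nontrivial }F\text{-orbit segment in }\Omega,\tag{2}$$
and that $\nabla V(e)^\top J_eb_1\ne0$ for all $e\in\mathcal E_1$.

*Claim.* For all small $\kappa>0$, every $F$-trajectory in $\mathcal C$ that does not converge to an equilibrium has $L_FV<-\kappa$ at arbitrarily large times.

Suppose not. Then there are nonconvergent trajectories $x_j$ in $\Omega$ along which $L_FV\ge-1/j$. By hyperbolicity and the choice of $B$, the equilibria have disjoint neighborhoods such that any trajectory remaining in one of them converges. The limit set of $x_j$ is connected, so it contains a point $y_j$ outside all these neighborhoods.

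Pass to a subsequence with $y_j\to y$. Then $y$ is not an equilibrium, and $L_FV\ge0$ on its forward orbit. By (2), $V(y)<V(\Phi^F_1y)$. Choose $c_1<c_2$ strictly between these two values, so that $V^{-1}[c_1,c_2]\cap\Omega$ contains no equilibrium.

For large $j$, the trajectory $x_j$ accumulates at both $\Phi_1^Fy_j$ and $y_j$. It therefore crosses $V^{-1}[c_1,c_2]$ downward, which takes time at least $j(c_2-c_1)$. In the limit we obtain a forward trajectory in $V^{-1}[c_1,c_2]\cap\Omega$ along which $V$ is nondecreasing. Then $V$ is constant on its limit set, contradicting (2). This proves the claim.

Since $V\ge0$, every trajectory also has $L_FV>-\kappa$ at arbitrarily large times. Hence every nonconvergent trajectory meets the compact set
$$Q_0=\{x\in\Omega\setminus B:\ L_FV(x)=-\kappa\}.$$
This set is null for all but countably many $\kappa$.

Let $\Omega'$ be a compact neighborhood of $\Omega\setminus B$ in which the only zeros of $F$ are the undesirable equilibria. Suppose $X$ and $F$ are dependent at a point of $\Omega'$ where $|L_FV|\le2\kappa$. Then $F=\lambda X$ there, with $\lambda=O(\kappa)$. Each $J_e$ is invertible, so for small $\kappa$ the implicit function theorem confines such points to a finite union $\Lambda$ of smooth arcs. Fix $\kappa$ with all these properties.

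**Step 3: Leaving the equilibria in $\mathcal E_1$.** For $e\in\mathcal E_1$, write $b_i=g(e)c_i$, so that $\ell(e)^\top c_i=0$. Define the *tangential modes*
$$w_i=\beta\,(c_i-\nu\,\ell^\top c_i),\qquad i=1,2,$$
with $w_2=w_1$ if $b_2=b_1$. The cutoff $\beta$ equals $1$ near $e$ and is supported in a small ball in $\Omega'\setminus Q_0$. If $e$ is stable, take this ball inside its basin.

We have $\ell^\top w_i=0$, so these modes do not change $\sigma$. Rescale the $c_i$, and the $b_i$ with them, so that
$$\nabla V^\top(X+gw_i)<0\ \text{ on the ball},\qquad \nabla V(e)^\top J_eb_1<0 .$$

Starting at $e$, follow $F+gw_1$ for a short time $t$. At the point reached, $F=tJ_eb_1+O(t^2)$. Then follow $F+gw_2$ for a much shorter time. This traces a simple piecewise smooth arc $\Gamma_e\subset\mathcal C$. At its endpoint, $-\kappa<L_FV<0$, and $F$ is not tangent to $\Gamma_e$ because $J_eb_1$ and $b_2$ are independent.

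Following $F$ briefly from there leads to a point $q_e\notin\Gamma_e$ with $-\kappa<L_FV(q_e)<0$. Shrink $\operatorname{supp}\beta$ to a thin neighborhood of $\Gamma_e$ that misses $q_e$, keeping $\beta=1$ near $\Gamma_e$.

The set $Q=Q_0\cup\{q_e:e\in\mathcal E_1\}$ is compact and null. Choose an open neighborhood $\mathcal O$ of $Q$, of arbitrarily small volume, whose closure lies in $\Omega'\cap\{-2\kappa<L_FV<0\}$ and misses the supports of the tangential modes.

**Step 4: Escape arcs.** Given a Lyapunov function $W$ for $X$, call a pair $(x,u)$ with $x\neq0$ *$W$-free* if
$$\sigma(x,u)>0,\qquad L_FW(x)<0,\qquad \nabla W(x)^\top(f(x)+g(x)u)<0 .$$
These conditions are open, and convex in $u$. Let $\mathcal P$ be the set of $V$-free pairs with $x\in\mathcal O$ and $\|u-u_1(x)\|<1$. For every $x\in\mathcal O\cap\mathcal C$, it contains $(x,u_1(x)+s\ell(x))$ for small $s>0$.

By (K1) and compactness, $Q$ is covered by finitely many open sets $N_i\subset\mathcal O$ with the following property. There is a nonempty open set $W_i\subset\mathcal O\cap\operatorname{Int}\mathcal C$ such that each point of $N_i$ can be steered to each point of $W_i$ through pairs in $\mathcal P$.

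By (i), some point of $W_i$ is steered into $B$ by an input $u(t)$ with $\sigma\ge0$. For small $s>0$, the feedback $\Pi(x,u(t))+s\ell(x)$ does the same with $\sigma>0$. Since $\sigma$ is affine in $u$, interpolating across the jumps makes the input continuous. The resulting trajectory $\gamma_i$ stays in $\{h>0\}$.

Apply Lemma 1 to $\gamma_1,\gamma_2,\dots$ in turn, so that the following hold at positive times.

(a) $\gamma_i$ misses the origin and all $X$-orbits through $\Lambda$, through the arcs $\Gamma_e$, and through the earlier arcs $\gamma_j$. The excluded set has dimension at most $2<n-1$.

(b) At distinct times, $\gamma_i$ lies on distinct $X$-orbits. The excluded pairs have dimension at most $n+1<2(n-1)$.

(c) There is no $x$ such that $\gamma_i$ lies in $\{\Phi^X_a\Phi^F_b\,x:\ a,b\in\mathbb R\}$ at five distinct times, the flows being taken wherever defined. The excluded quintuples have dimension at most $n+10<5(n-1)$.

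(d) $0\notin\operatorname{co}\{X,F,\dot\gamma_i\}$.

To obtain (d), suppose $a_1X+a_2F+a_3(f+gu)=0$ is a convex combination at a point $x\ne0$ with $h(x)>0$. Then $\bar u=a_1k_1+a_2u_1+a_3u$ satisfies $(x,\bar u)\in\mathcal M$, so $\sigma(x,\bar u)=\alpha(h(x))>0$. If $a_3=0$, then either $k_1=u_1$ at $x$ and $X(x)=0$, or $\sigma(x,\bar u)\le0$. Both are impossible. Thus $a_3>0$, and $(x,u)$ is a smooth function of $(x,\bar u)\in\mathcal M$ and $(a_1,a_2)$. The excluded pairs have dimension at most $m+2<n+m-1$.

All four inequalities hold because $n\ge4$. Discard a short initial piece of each $\gamma_i$, so that it starts at a point $z_i\in W_i$ and (a)–(d) hold on the whole arc.

Let $\Sigma$ be the union of the forward $X$-orbits of the points of all the $\gamma_i$. It has dimension at most two, and $\Sigma\cup\{0\}$ is compact. By (a), we may shrink the supports of the tangential modes so that they miss $\Sigma$. Moreover,
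$$\text{no nontrivial }F\text{-orbit segment in }\mathcal O\text{ lies in }\Sigma.\tag{3}$$
Indeed, such a segment would miss $\Lambda$, so $F$ and $X$ would be independent along it. It would then meet infinitely many $X$-orbits. Five of these would meet the same $\gamma_i$, contrary to (c).

**Step 5: Finitely many modes with one Lyapunov function.** A *$W$-free mode* is a function $w=\beta\,(c-u_1)$, where $\beta$ is a cutoff, $c\in\mathbb R^m$, and $(x,c)$ is $W$-free for all $x\in\operatorname{supp}\beta$. Where $\beta=1$, we have $F+gw=f+gc$. Hence any trajectory through $W$-free pairs with piecewise constant input is realized by finitely many such modes, supported as close to it as we wish.

By (3), there is a point $z_i'\in W_i\setminus\Sigma$ that $F$ carries to $z_i$. By (K2), finitely many modes with pairs in $\mathcal P$, supported away from $\Sigma$, steer a nonempty open set $W_i'\subset W_i$ to $z_i'$.

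Let $x\in Q\cap N_i$. By (3), $F$ carries $x$ to a point of $N_i\setminus\Sigma$, and from there we can reach $W_i'$ through $\mathcal P$. Make the input continuous, perturb it by Lemma 1 so that the trajectory misses $\Sigma$, and approximate it by a piecewise constant input. The resulting modes also steer a neighborhood of $x$ into $W_i'$.

By compactness, $F$ and finitely many $V$-free modes with pairs in $\mathcal P$, all supported in $\mathcal O\setminus\Sigma$, steer every point of $Q$ to some $z_i$.

Now apply Lemma 3 to each $\gamma_i$ in turn. Take $S$ to be the union of the other arcs and the supports of all modes chosen so far. We obtain a Lyapunov function $\tilde V$ for $X$ that equals $V$ near these supports, and for which every $\gamma_i$ runs through $\tilde V$-free pairs.

Approximate the inputs of the $\gamma_i$ by piecewise constant ones. This gives finitely many $\tilde V$-free modes that steer each $z_i$ into $B$. Their supports lie in arbitrarily thin tubes around the arcs, away from the origin and from the tangential modes. Finally, for each free mode $\beta(c-u_1)$, add the $m$ free modes obtained by increasing one coordinate of $c$ slightly.

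List all the modes, free and tangential, as $w_1,\dots,w_r$. Put $F_0=F$ and $F_j=F+gw_j$. Each $F_j$ satisfies the CBF inequality on $\mathcal C$, and so leaves $\mathcal C$ forward invariant.

**Step 6: Every blend is the filter of a stabilizing controller.** Let $\psi$ be a cutoff equal to $1$ on the supports of the free modes. Take its support inside $\{L_F\tilde V<0\}$, inside the union of $\mathcal O$ and the tubes, and away from the origin and the tangential modes. For functions $\lambda_j\ge0$ with $\sum_{j\ge1}\lambda_j\le1$, define
$$w=\sum_{j\ge1}\lambda_jw_j,\qquad k=k_1+\psi\,(u_1-k_1)+w .$$
We claim that
$$L_{X_k}\tilde V<0\ \text{ on }\mathbb R^n\setminus\{0\},\qquad F_k=F+gw\ \text{ on }\mathcal C.\tag{4}$$
There are three cases.

- On the support of a free mode, $k=u_1+w$ is a convex combination of $u_1$ and $\tilde V$-free inputs. It decreases $\tilde V$, and the filter leaves it unchanged.
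- On the support of a tangential mode, $k=k_1+w$ with $\ell^\top w=0$. It decreases $\tilde V=V$ by Step 3, and $\Pi(\cdot,k)=u_1+w$.
- Elsewhere, $k$ lies on the segment from $k_1$ to $u_1$, so $\Pi(\cdot,k)=u_1$. It decreases $\tilde V$ by the choice of $\operatorname{supp}\psi$.

Thus $k$ is stabilizing whenever it is continuous. It equals $k_0$ near the origin.

Also, $\|k-k_1\|\le\psi\|u_1-k_1\|+\max_j\|w_j\|$. The terms supported in $\mathcal O$, in the tubes, and near the arcs $\Gamma_e$ have bounds that were fixed before the volumes of these sets were chosen. We can therefore ensure that $d(k,k_1)<\varepsilon/2$.

**Step 7: Choosing the weights.** Let $B_0\subset B$ be a small open sublevel set of $V$ on which $\psi$ and all modes vanish. Apply Lemma 4 to $F_0,\dots,F_r$, and write $\rho=\sum_{j\ge0}\rho_j$.

By Steps 3 and 5, the open set $\mathcal A$ contains $B$, $Q$ and $\mathcal E_1$. The closed set $D=\mathcal C\setminus\mathcal A$ is forward invariant under every $F_j$. By Step 2, each $F$-trajectory in $D$ converges to an undesirable equilibrium outside $\mathcal E_1$. The stable manifold theorem shows that $D$ is null.

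From now on, take $c$ so large that all modes are supported in $\{U<c\}$. By (4), $\Omega_c$ is forward invariant under $F_k$ and is entered by all its solutions.

*Outside the smooth case.* All modes vanish on $D$. For tangential modes, this holds because their supports lie in the basins of points of $\mathcal E_1$. For a free mode, suppose $\beta(x)>0$ at some $x\in D$. Near $x$, both $f$ and the columns of $g$ are smooth linear combinations of the $m+1$ fields $F_j$ that share the cutoff $\beta$. By Krener's theorem, $D$ would then contain an open set, which is impossible.

Let $\vartheta:\mathbb R^n\setminus D\to[0,1]$ be smooth and equal to $1$ on $\mathcal C\setminus D$, with relative support in $\mathcal A$. Put $\lambda_j=\vartheta\rho_j/\rho$ on $\mathcal A$, and $\lambda_j=0$ elsewhere. Then $k$ is smooth outside $D$. Locally, for $x\in D$,
$$\|w(y)\|\le\sum_j\|w_j(y)-w_j(x)\|\le C\|y-x\| .$$
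So $k$ is continuous. By Gronwall's inequality, the $F$-trajectory is the only forward solution from a point of $D$. Since $F_k$ is smooth on $\mathcal C\setminus D$, solutions are forward unique.

On $\mathcal C$ we have $Y=\rho F_k$, and $Y$ vanishes on $D$. Let $Z$ be the set of points of $\Omega_c\setminus D$ whose $Y$-trajectory never enters $B_0$. It is measurable, has finite volume, and is forward invariant under $Y$. Liouville's formula gives
$$\operatorname{vol}Z\ \ge\ \operatorname{vol}\Phi^Y_1(Z)=\int_Z\exp\Big(\int_0^1\operatorname{div}Y(\Phi^Y_tx)\,dt\Big)dx.\tag{5}$$
Since $\operatorname{div}Y>0$ on $Z$, the set $Z$ is null. Trajectories of $Y$ in $\mathcal C\setminus D$ are reparametrized initial pieces of solutions of $F_k$, and solutions in $B_0$ converge to the origin. As $c$ can be arbitrarily large, $k$ is effective.

*The smooth case.* Along every $F$-trajectory in the compact set $D\cap\Omega_c$, the function $\operatorname{div}F$ tends to a positive limit. Hence it has positive integral for every invariant probability measure on that set. Limits of long time averages are invariant measures, so for some $T$,
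$$a(x)=\frac1T\int_0^T\operatorname{div}F(\Phi^F_tx)\,dt>0\qquad\text{on }D\cap\Omega_c .$$

Let $s$ be a smooth function equal to $\int_0^T(1-t/T)\operatorname{div}F(\Phi^F_tx)\,dt$ near $\Omega_c$. Integration by parts gives $L_Fs=a-\operatorname{div}F$, so $\operatorname{div}(e^sF)=e^sa$ on $\Omega_c$.

Replace $\rho_0$ by $\rho_0+\delta e^s$. For a small constant $\delta>0$, compactness gives $\operatorname{div}Y>0$ on all of $\Omega_c\setminus B_0$. Now $\rho>0$ everywhere, so the weights $\lambda_j=\rho_j/\rho$ and the controller $k$ are smooth.

Apply (5) to the set of all points of $\Omega_c$ that never enter $B_0$. It shows that almost every point of $\Omega_c$ converges to the origin. Every solution enters $\Omega_c$, and smooth flows pull null sets back to null sets. Hence $k$ is effective. ∎

*Proof of Corollaries 1 and 2.* In Corollary 1 every undesirable equilibrium is movable, so the smooth case applies.

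For Corollary 2, append $\dot z=u'\in\mathbb R^2$ to (1). Use the barrier $h(x)$, the weight $\operatorname{diag}(G,I)$, the controller $(k_0(x),-z)$, and the function $U+\|z\|^2$. The extended system has dimension at least four and satisfies Assumptions 1–3. It is safely steerable exactly when (1) is, and its filter does not alter $u'$. Every undesirable equilibrium $(e,0)$ is movable, because $\mathcal B_{(e,0)}\supset\{0\}\times\mathbb R^2$. Apply Theorem 1. ∎

### C. Proofs for Section IV

*Proof of Theorem 2.* A point $e$ is an undesirable equilibrium for a stabilizing $k$ exactly when, for some $\bar u$,
$$h(e)=0,\qquad (e,\bar u)\in\mathcal M,\qquad \ell(e)\,(\bar u-k(e))>0.\tag{6}$$
Near such a point, the filtered input is the unique solution of $\sigma(x,u)=0$. For (i), it therefore suffices to show that the sign of $\lambda_k(x,u)=u-k(x)$ on $\mathcal M$ does not depend on $k$ at points with $x\ne0$.

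If $g(0)=0$, connectedness gives $\mathcal M=\{0\}\times\mathbb R$, and there is nothing to prove. Otherwise the point $o=(0,k(0))$ does not depend on $k$, and it is the only zero of $\lambda_k$ on $\mathcal M$.

Let $\Psi=f+gu$. The substitution $u=k(x)+v$ turns $(\Psi,\lambda_k)$ into $(X_k+gv,v)$. This map is homotopic to $(X_k,v)$ through maps with the same unique zero. Its local degree is therefore the index of an asymptotically stable equilibrium, namely $(-1)^n$ [18, §52].

By Assumption 2(b), there are coordinates $(\Psi,s)$ centered at $o$, independent of $k$. In them, $(\Psi,\lambda_k)$ is likewise homotopic to $(\Psi,\lambda_k(0,s))$. So $s\mapsto\lambda_k(0,s)$ has local degree $\pm1$, with a sign independent of $k$. This fixes the sign of $\lambda_k$ on both sides of $o$, and hence on all of $\mathcal M\setminus\{o\}$. This proves (i).

By (i), an asymptotically stable undesirable equilibrium attracts a set of positive measure under every stabilizing controller. If there is none, Theorem 1 applies. This proves (ii). ∎

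*Proof of Theorem 3.* After a linear change of coordinates and a scaling of the input, $P=I$ and $b$ is the last coordinate vector. Write $x-x_c=(p,q)\in\mathbb R^{n-1}\times\mathbb R$, so that
$$\dot p=A_1p+a_1q+a_0 .$$
Assumption 1 gives $p^\top A_1p+p^\top a_0>0$ for $\|p\|=1$. Using both $p$ and $-p$ and rescaling, we get
$$v^\top A_1v>\|v\|\,|a_0^\top v|\qquad\text{for all }v\ne0.\tag{7}$$

(i) By Theorem 2(i), it suffices to consider a stabilizing gain $-Kx$. The equilibrium states form a line $\mathcal L=\{A_1p+a_1q+a_0=0\}$ through $x=0$, parametrized by $q$.

At $q=0$ this line passes through $p_0=-A_1^{-1}a_0$. If $p_0\ne0$, then (7) gives $|a_0^\top p_0|=p_0^\top A_1p_0>\|p_0\|\,|a_0^\top p_0|$. So $\|p_0\|<1$. Therefore $\mathcal L$ meets $\partial\mathcal C$ at two points, at which $\ell=2q$ has opposite signs. Both lie on the same side of the origin in $\mathcal L$, so the linear function $\bar u+Kx$ has the same nonzero sign at both. By (6), exactly one of them is an undesirable equilibrium.

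Near that point $(p,q)$, we have $\dot h=-\alpha(h)$, which gives the eigenvalue $-\alpha'(0)$. On the boundary, $q=\pm\sqrt{1-\|p\|^2}$, and the Jacobian in the coordinate $p$ is
$$J'=A_1-\frac{a_1p^\top}{q}=(A_1+a_0p^\top)\,M,\qquad M=I+\frac{pp^\top}{q^2}.$$
Here we used $a_1q=-A_1p-a_0$ and $Mp=p/q^2$. By (7) and $\|p\|<1$, the symmetric part of $A_1+a_0p^\top$ is positive definite. Thus $MJ'+J'^\top M\succ0$, and all eigenvalues of $J'$ have positive real part.

(ii) If $a^*\ge3\|A-bK\|$, the filter is inactive for large $\|x\|$. Together with (i), this gives Assumption 3. It remains to verify safe steerability.

Choose a unit vector $v_0\in\mathcal L$ such that $h>0$ on the ray $[0,\infty)v_0$. In controllable canonical coordinates the state is $(y,\dot y,\dots,y^{(n-1)})$, every smooth function $y$ defines a trajectory, and $\mathcal L$ is the $y$-axis.

Any unit vector can be joined to $v_0$ in unit time by a trajectory that avoids the origin. To see this, choose $y$ with the required derivatives at both ends. Then add a small multiple of a cutoff so that, away from the ends, zero is a regular value of $y$. Nearby initial states are handled by adding a small polynomial. By compactness, these trajectories can be chosen with $\|x\|\ge c_1>0$ and $\|\dot x\|\le C\|x\|$, for constants independent of the unit vector.

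When multiplied by a large enough factor, these trajectories satisfy $\dot h\ge-3Ch$. They therefore satisfy $\sigma\ge0$ if $a^*\ge3C$.

Now start from any safe state with $q\ne0$, and proceed in three stages.

1. A large constant input with the sign of $q$ drives the state to an arbitrarily large norm $R$, with $\dot h>0$.
2. A scaled trajectory as above takes it to $Rv_0$.
3. Move $y$ slowly and monotonically to zero. The state stays close to the segment $[0,R]v_0$, where $\alpha(h)$ has a positive lower bound, and its speed is arbitrarily small. So $\sigma>0$.

Thus the system is safely steerable. Theorem 1 applies, and $\operatorname{tr}J_e=\tau-\alpha'(0)$ gives the smoothness statement. ∎
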